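\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sensitivity of every order for the maximal value function of a degenerate concave program, with applications to minimax programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

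\begin{document}
\maketitle

\begin{abstract}
We study the maximal value function of a parametric concave program, assuming neither uniqueness of solutions or multipliers nor any second order or growth condition. The main tool is an arc selection theorem. If a smooth convex inequality system can be solved up to $o(t^N)$ along a convergent sequence, then it can be solved to the same accuracy along a polynomial arc. If an analytic convex system can be solved exactly along such a sequence, then it can be solved exactly along an analytic arc. It follows that, under Slater's condition and boundedness of the solution set, the value function has directional derivatives of every order up to the first one equal to $+\infty$, and that they are determined by the derivatives of the data at one solution. For analytic data no constraint qualification is needed. An analytic solution path exists precisely when the value is analytic, and the possible value functions along a path are exactly the convergent Puiseux series with positive characteristic coefficients. Optimality conditions of every order for nonconvex-concave minimax problems follow.
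\end{abstract}

\section{Introduction}

How an optimal value responds to a change in the data is a basic question in minimax, bilevel and robust optimization, where that value is itself optimized or constrained.

Our object of study is the parametric program
\[
(P_x)\qquad \max_y\ f(x,y)\quad {\rm s.t.}\quad y\in\cF(x):=\{y\in Y: g(x,y)\le 0\},
\]
where $f:\R^{n+m}\to\R$, $g:\R^{n+m}\to\R^q$, the parameter ranges over a set $X\subseteq\R^n$, and $Y\subseteq\R^m$ is a fixed convex polyhedron, possibly $\R^m$. Throughout the paper the program is \emph{concave}: for every $x\in X$, the functions $-f(x,\cdot)$ and $g_i(x,\cdot)$ are convex on $Y$. No convexity in $x$ is assumed. We write $V(x)$ for the maximal value, $\cS(x)$ for the solution set, and $\cL=f-\lambda^\top g$ for the Lagrangian.

First order sensitivity needs only weak assumptions. Under Slater's condition, if the solution set is nonempty and bounded, the directional derivative of $V$ is given by the max-min formula of Gol'shtein \cite{Gol}. A parallel line of work estimates subdifferentials of value functions (e.g., Gauvin and Dubeau \cite{GD}, Mao and Ye \cite{MaoYe}). In particular, Guo, Ye and Zhang \cite{GYZ} used the dual of Wolfe \cite{Wolfe} to express each limiting subgradient of $V$ through one solution. Their estimate applies to degenerate problems, where it contains a term $\nabla^2_{xy}\cL\,u$ with $u$ in the kernel of $\nabla^2_{yy}\cL$. This raises the question of how much of $V$ can be read off from the derivatives of the data at one solution of a degenerate problem.

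Beyond first order, the classical theory relies on nondegeneracy. Under linear independence, strict complementarity and the second order sufficient condition, the implicit function theorem gives expansions of every order (Fiacco \cite{Fiacco}). Second order expansions have been developed much further (e.g., Seeger \cite{Seeger}, Shapiro \cite{Shapiro}, Bonnans and Shapiro \cite{BS}), typically under a growth condition which keeps the perturbed solutions within $O(\|x-\bx\|)$ of the unperturbed ones. For marginal functions of jointly convex functions of two variables, Kiselman \cite{Kis} obtained twice differentiability from $C^{2,1}$ data, and found fractional exponents for analytic data. In linear programs no fractional powers of the parameter occur (Jeroslow \cite{Jer}). In polynomial and semidefinite programs one must in general work with Puiseux series (e.g., Avrachenkov et al.\ \cite{AFH}, Basu and Mohammad-Nezhad \cite{BM}).

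The difficulty is that the solutions of a degenerate problem move on scales which Taylor series do not see. Each of the two functions
\begin{equation}\label{two}
f_1(x,y)=4xy-y^4,\qquad f_2(x,y)=\tfrac12x^2-(x-y^3)^2
\end{equation}
has the unique maximizer $y=x^{1/3}$. For $f_1$ the fractional scale is visible in the value $3x^{4/3}$, and the arcs $y=ux$ correctly predict that the second derivative of the value is $+\infty$. For $f_2$, which is only quasiconcave in $y$, the fractional scale is hidden. The value is $\frac12x^2$, while every smooth arc through the origin yields $-\frac12x^2+o(x^2)$.

We show that in a concave program the second phenomenon never occurs, at any order. Let $x(t)$, $t\ge0$, be a path of parameters. The results are as follows.
\begin{itemize}
\item[(i)] \emph{Arc selection} (Theorems \ref{thm-poly} and \ref{thm-an}). In a convex inequality system, a convergent sequence of approximate solutions can be replaced by a polynomial arc. For analytic data, a convergent sequence of exact solutions can be replaced by an arc which is analytic in $t$ itself. The classical curve selection lemma gives only an arc analytic in some $t^{1/p}$.
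\item[(ii)] \emph{Derivatives of every order} (Theorem \ref{thm-val}). Let the data be $C^{N,1}$ and let the assumptions of the first order theory hold. If the first $N-1$ derivatives of $V$ along the path are finite, then the $N$th exists in $(-\infty,+\infty]$. It is obtained by maximizing over polynomial arcs issuing from one solution. For $N\ge2$ this fails in $C^{N,\alpha}$ for every $\alpha<1$.
\item[(iii)] \emph{Solutions are as regular as the value} (Theorem \ref{thm-reg}). For analytic data with bounded solutions, $V(x(t))$ is analytic in $t^{1/p}$ if and only if some solution path is. No constraint qualification is required.
\item[(iv)] \emph{A complete description of value functions} (Theorem \ref{thm-char}). In the same setting, the functions which occur as $V(x(t))$ are exactly the convergent Puiseux series in which every term that enlarges the common denominator of the exponents has a positive coefficient. For instance, $t^{4/3}-t^{5/3}$ is the value of a concave program, and $t^{4/3}-t^{3/2}$ is not.
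\end{itemize}
For $N\le2$ the formula in (ii) reduces to familiar expressions. To our knowledge, its validity at every order and the statements (i), (iii) and (iv) are new.

We then consider the nonconvex-concave minimax problem $\min_{x\in X}V(x)$. Its first order conditions were studied in \cite{GYZ}. Second order conditions for local minimax points have been derived under nondegeneracy (Jin et al.\ \cite{Jin}, Dai and Zhang \cite{DZ}), or under a calmness assumption which excludes responses on fractional scales (Ma et al.\ \cite{MYYZ}, Ma and Ye \cite{MaYe}, Chae et al.\ \cite{Chae}). When the inner problem is concave, we obtain conditions of every order with neither assumption.

Section \ref{sec:pre} collects background material and two lemmas. Section \ref{sec:exp} proves the results (i)--(iv). Section \ref{sec:mm} treats minimax problems, and Section \ref{sec:con} closes with two open questions.

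\section{Preliminaries and preliminary results}\label{sec:pre}

\subsection{Basic notation}

A function is $C^{N,1}$ (respectively $C^{N,\alpha}$) if its derivatives of order $N$ exist and are locally Lipschitz (respectively $\alpha$-H\"older). For a vector $a(t)$, the notation $a(t)\le o(t^N)$ means that $\max\{a_i(t),0\}=o(t^N)$ as $t\downarrow0$ for each $i$. We use $\le O(t^N)$, and the versions for sequences, in the same way. Statements involving $t$ are meant for all sufficiently small $t>0$. We fix affine functions $\ell_j$, finite in number, with $Y=\{y:\ell_j(y)\le0\ \text{for all } j\}$.

Fix $\bx\in X$. A \emph{path of order $N$} is a map $x:[0,\epsilon)\to\R^n$ such that $x(t)=\hat x(t)+o(t^N)$ for a polynomial map $\hat x$ with $\hat x(0)=x(0)=\bx$. Curves $y(t)$ in the decision space are called \emph{arcs}. A path or an arc is \emph{analytic} if it is given by a convergent power series in $t$. A \emph{limiting solution} along a path is the limit of a sequence $y^k\in\cS(x(t_k))$ with $t_k\downarrow0$.

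\subsection{Puiseux series and subanalytic sets}

A \emph{Puiseux series} will mean a convergent power series $W(t)=\sum_{\alpha\ge0}c_\alpha t^\alpha$ in $t^{1/p}$, for some integer $p\ge1$. Its \emph{exponents} are the numbers $\alpha$ with $c_\alpha\ne0$.

\begin{defi}[Characteristic exponent]
An exponent $\alpha$ is \emph{characteristic} if it does not belong to the additive group generated by $1$ and the smaller exponents. In that case $c_\alpha$ is a \emph{characteristic coefficient}.
\end{defi}

Each characteristic exponent enlarges a subgroup of the finite group $\frac1p\Z/\Z$, so there are finitely many of them. There are none exactly when $W$ is analytic.

We need three standard facts (Bierstone and Milman \cite{BiM}, van den Dries and Miller \cite{DM}).
\begin{itemize}
\item[(F1)] A subset of a closed ball defined by finitely many analytic inequalities is subanalytic. Finite unions, intersections, differences and linear projections of bounded subanalytic sets are subanalytic.
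\item[(F2)] (Curve selection.) If $\bar z$ lies in the closure of a subanalytic set $E$, there is an analytic curve $z(\sigma)$ with $z(0)=\bar z$ and $z(\sigma)\in E$ for small $\sigma>0$.
\item[(F3)] A bounded function on $(0,\epsilon)$ whose graph is subanalytic in $\R^2$ agrees with a Puiseux series for small $t>0$.
\end{itemize}

\subsection{Constraint qualification and compactness}

The next two conditions are those used in \cite{GYZ}, taken relative to $X$ and $Y$. For the first see also Gfrerer and Mordukhovich \cite{GM}.

\begin{defi}[Robinson stability]
Robinson stability (RS) holds at $(\bx,\by)$, where $\by\in\cF(\bx)$, if there is $\kappa>0$ such that
\[
\dist(y,\cF(x))\le\kappa\sum_{i=1}^q\max\{g_i(x,y),0\}\quad\text{for all }(x,y)\in X\times Y\text{ near }(\bx,\by).
\]
\end{defi}

\begin{defi}[Restricted sup-compactness]
Restricted sup-compactness holds at $\bx$ if $V(\bx)$ is finite and there are $\epsilon>0$ and a closed ball $\Omega$ such that $\cS(x)\cap\Omega\neq\emptyset$ whenever $x\in X$ is near $\bx$ and $V(x)>V(\bx)-\epsilon$.
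\end{defi}

Both follow from the usual assumptions of the first order theory. We recall the short argument.

\begin{prop}\label{prop-slater}
Let $f,g$ be continuous. Suppose that $g(\bx,y^0)<0$ for some $y^0\in Y$ (Slater's condition) and that $\cS(\bx)$ is nonempty and bounded. Then RS holds at $(\bx,\by)$ for every $\by\in\cF(\bx)$, and restricted sup-compactness holds at $\bx$.
\end{prop}
\begin{proof}
There is $\delta>0$ with $g_i(x,y^0)\le-\delta$ for all $i$ and all $x$ near $\bx$. Let $y\in Y$ and $e=\sum_i\max\{g_i(x,y),0\}$. By convexity $y+\frac{e}{e+\delta}(y^0-y)\in\cF(x)$, which gives RS.

Let $\Omega$ be a closed ball containing $\cS(\bx)$ in its interior. Take $\by\in\cS(\bx)$ and, by RS, points $y(x)\in\cF(x)$ tending to $\by$. For $x\in X$ near $\bx$, each $y\in\cF(x)$ on the boundary of $\Omega$ satisfies $f(x,y)<f(x,y(x))$, since otherwise a limit point would be a solution of $(P_{\bx})$ on that boundary. By concavity the inequality extends to all $y\in\cF(x)\setminus\Omega$. Hence $\emptyset\ne\cS(x)\subseteq\Omega$.
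\end{proof}

\subsection{Graded sequences and triangular polynomials}

Call a sequence $z^k\in\R^s$ \emph{graded} if $z^k_s\to+\infty$ and $z^k_l/z^k_{l+1}\to+\infty$ for $l<s$. The trivial case $s=0$ is allowed. The first lemma is a variant of the familiar decomposition of a sequence along successive limiting directions. It isolates the scales of a sequence which lie strictly between integer powers of $t$.

\begin{lema}\label{lem-scale}
Let $t_k\downarrow0$, $y^k\to\by$ and $N\ge0$. After passing to a subsequence,
\begin{equation}\label{decomp}
y^k=\eta(t_k)+A(t_k)z^k+o(t_k^N),
\end{equation}
where $z^k\in\R^s$ is graded, $t_kz^k\to0$, and $\eta(t)\in\R^m$, $A(t)\in\R^{m\times s}$ are polynomials of degree at most $N$ with $\eta(0)=\by$ and $A(0)=0$.
\end{lema}
\begin{proof}
Call $z^k$ \emph{spread} if $|b^\top z^k|\to\infty$ for every $b\neq0$. This property passes to subsequences. We first prove the lemma with ``spread'' in place of ``graded'', by induction on $N$. For $N=0$ take $s=0$ and $\eta=\by$.

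Suppose that \eqref{decomp} holds, and write its remainder as $t_k^{N+1}w^k$, so that $t_kw^k\to0$. Start with $\tilde z^k=z^k$ and treat the components $w_1^k,\dots,w_m^k$ in turn. If $(\tilde z^k,w_i^k)$ is spread, append $w_i^k$ to $\tilde z^k$. If not, there is $(b,b_0)\ne0$ such that $b^\top\tilde z^k+b_0w_i^k$ converges along a subsequence, to which we pass. Here $b_0\ne0$ because $\tilde z^k$ is spread. In both cases $w^k_i$ is an affine function of $\tilde z^k$ up to $o(1)$. At the end $\tilde z^k$ is spread, $t_k\tilde z^k\to0$, and $w^k=c+B\tilde z^k+o(1)$ for some vector $c$ and matrix $B$. Thus \eqref{decomp} holds for $N+1$ with $\eta+t^{N+1}c$ and $[A,\,0]+t^{N+1}B$.

Finally let $z^k$ be spread with $s\ge1$. Along a subsequence $z^k/\|z^k\|\to e_1$. Then $e_1^\top z^k\to+\infty$, and the projection of $z^k$ onto $e_1^\perp$ is $o(e_1^\top z^k)$ and is spread in that subspace. Repeating the step gives an orthonormal basis in which $z^k$ is graded. We absorb the change of basis into $A$.
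\end{proof}

\begin{defi}[Triangular polynomial]
A polynomial $P$ on $\R^s$ is \emph{triangular} if it is a negative constant, or if
\[
P(\zeta)=-c\,\zeta_l+Q(\zeta_{l+1},\dots,\zeta_s)
\]
for some index $l$, some $c>0$ and some polynomial $Q$.
\end{defi}

The second lemma rests on the fact that a convex polynomial which is nonincreasing along a ray is affine along it. This fact is also behind the existence theory for convex polynomial programs (Belousov and Klatte \cite{BK}).

\begin{lema}\label{lem-tri}
Let $\cP$ be a finite, possibly empty, family of triangular polynomials, and let $D$ be the open set on which all of them are negative.
\begin{itemize}
\item[\rm(i)] The set $D$ is nonempty.
\item[\rm(ii)] Let $z^k$ be graded and let $P$ be a nonzero polynomial such that, for every $\zeta\in D$,
\begin{equation}\label{tri}
\nabla^2P(\zeta)\succeq0,\qquad \limsup_{k\to\infty}\big[P(\zeta)+\nabla P(\zeta)^\top(z^k-\zeta)\big]\le0.
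\end{equation}
Then $P$ is triangular.
\end{itemize}
\end{lema}
\begin{proof}
(i) Choose $\zeta_s,\zeta_{s-1},\dots,\zeta_1$ in this order, taking $\zeta_l$ so large that the members of $\cP$ with index $l$ are negative.

(ii) If $P$ is constant, it is negative by \eqref{tri}. Otherwise let $\zeta_l$ be the first variable on which $P$ depends. Since $z^k$ is graded, $\nabla P(\zeta)^\top z^k=(\partial_lP(\zeta)+o(1))z_l^k$ with $z^k_l\to+\infty$. Hence $\partial_lP\le0$ on $D$.

Let $\zeta\in D$ and $\tau\ge0$, and increase $\zeta_l$ by $\tau$. The members of $\cP$ with index at least $l$ remain negative. As in (i), we can return to $D$ by increasing $\zeta_{l-1},\dots,\zeta_1$, which affects neither $P$ nor its derivatives. Therefore the polynomial $\tau\mapsto\partial_lP(\zeta_1,\dots,\zeta_l+\tau,\dots,\zeta_s)$ is nonpositive and nondecreasing on $[0,\infty)$, and so it is constant. Thus $\partial^2_{ll}P=0$ on $D$. As the Hessian is positive semidefinite, its whole $l$th row vanishes on $D$, hence everywhere. So $\partial_lP$ is a nonzero constant, which must be negative.
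\end{proof}

\section{Expansions of the maximal value function}\label{sec:exp}

We first prove the arc selection theorems. We then apply them in two cases. In the first the data have finitely many derivatives and RS holds. In the second the data are analytic and no constraint qualification is assumed.

\subsection{Arc selection for convex systems}

In this subsection $\phi=(\phi_i)$ is a finite family of functions of $(x,y)$, and $x(\cdot)$ is a path such that each $\phi_i(x(t),\cdot)$ is convex on $Y$. Explicit dependence on $t$ is covered by appending $t$ to $x$.

\begin{thm}[Polynomial arc selection]\label{thm-poly}
Let $N\ge1$, let $\phi$ be $C^{N,1}$, and let $x(\cdot)$ have order $N$. Suppose that $t_k\downarrow0$, $y^k\in Y$, $y^k\to\by$ and $\phi(x(t_k),y^k)\le o(t_k^N)$. Then there is a polynomial arc of degree at most $N$ such that
\[
y(0)=\by,\qquad y(t)\in Y,\qquad \phi(x(t),y(t))\le o(t^N).
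\]
\end{thm}
\begin{proof}
Take $\eta$, $A$ and $z^k$ from Lemma \ref{lem-scale}, and put $y_\zeta(t):=\eta(t)+A(t)\zeta$ for $\zeta\in\R^s$. We show that the divergent vectors $z^k$ can be replaced by a constant vector $\zeta$.

\emph{Step 1: leading polynomials.} Let $\psi$ be one of the functions $\ell_j$ or $\phi_i$, so that $\psi(x(t_k),y^k)\le o(t_k^N)$. Let $T$ be its Taylor polynomial of degree $N$ at $(\bx,\by)$. The coefficient of $t^\nu$ in $T(\hat x(t),y_\zeta(t))$ is a polynomial $P_\nu(\zeta)$. For each fixed $\zeta$,
\begin{align}
\psi(x(t),y_\zeta(t))&=\sum_{\nu=0}^Nt^\nu P_\nu(\zeta)+o(t^N),\label{e1}\\
A(t)^\top\nabla_y\psi(x(t),y_\zeta(t))&=\sum_{\nu=0}^Nt^\nu\nabla P_\nu(\zeta)+O(t^{N+1}).\label{e2}
\end{align}
To obtain \eqref{e2}, note that $\nabla_y\psi(x(t),y_\zeta(t))=\nabla_yT(\hat x(t),y_\zeta(t))+O(t^N)$ because $\psi$ is $C^{N,1}$. Then use $A(t)=O(t)$ and the chain rule.

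Call $\psi$ \emph{null} if $P_0,\dots,P_N$ all vanish identically. Otherwise its \emph{leading polynomial} is the first nonzero one, $P=P_\nu$.

\emph{Step 2: linearization.} Let $\psi$ have leading polynomial $P=P_\nu$, and write $x^k=x(t_k)$. Suppose that, for a given $\zeta$ and all large $k$,
\begin{equation}\label{grad}
\psi(x^k,y^k)\ge\psi(x^k,y_\zeta(t_k))+\nabla_y\psi(x^k,y_\zeta(t_k))^\top(y^k-y_\zeta(t_k)).
\end{equation}
By \eqref{decomp}, $y^k-y_\zeta(t_k)=A(t_k)(z^k-\zeta)+o(t_k^N)$. Substituting \eqref{e1} and \eqref{e2} into \eqref{grad} and dividing by $t_k^\nu$ gives
\[
o(1)\ge P(\zeta)+\nabla P(\zeta)^\top(z^k-\zeta)+O(t_k\|z^k\|).
\]
Since $t_kz^k\to0$, the second condition in \eqref{tri} holds at $\zeta$.

\emph{Step 3: the polyhedron.} For $\psi=\ell_j$, inequality \eqref{grad} holds for all $\zeta$, and the leading polynomial, if any, is affine. By Lemma \ref{lem-tri}(ii) with the empty family, it is triangular. Let $\cP$ be the family of these leading polynomials, and let $D$ be the open convex set on which they are all negative. If $\ell_j$ is null, then $\ell_j(y_\zeta(t))\equiv0$, because this is a polynomial in $t$ of degree at most $N$. Hence for each $\zeta\in D$ we have $y_\zeta(t)\in Y$ for small $t$.

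\emph{Step 4: the remaining inequalities.} Let $\psi=\phi_i$ have leading polynomial $P=P_\nu$. By Step 3 and convexity on $Y$, inequality \eqref{grad} holds for every $\zeta\in D$ and large $k$. Moreover $P(\zeta)=\lim_kt_k^{-\nu}\psi(x^k,y_\zeta(t_k))$ and $y_\zeta$ is affine in $\zeta$, so $P$ is convex on $D$. By Step 2 and Lemma \ref{lem-tri}(ii), $P$ is triangular.

All leading polynomials are therefore triangular. By Lemma \ref{lem-tri}(i) they are simultaneously negative at some $\zeta^*$. By \eqref{e1} and Step 3, the arc $y_{\zeta^*}$ has the required properties.
\end{proof}

Inequality \eqref{grad} is the one that underlies the weak Wolfe duality used in \cite{GYZ}. Its role here is that Taylor's formula is applied only at distance $O(t)$ from $\by$. The sequence $y^k$ itself may converge arbitrarily slowly.

\begin{thm}[Analytic arc selection]\label{thm-an}
Let $\phi$ and $x(\cdot)$ be analytic. Suppose that $t_k\downarrow0$, $y^k\in Y$, $y^k\to\by$ and $\phi(x(t_k),y^k)\le0$. Then there is an analytic arc such that
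\[
y(0)=\by,\qquad y(t)\in Y,\qquad\phi(x(t),y(t))\le0.
\]
\end{thm}
\begin{proof}
Apply (F2) at $(0,\by)$ to the set $\{(t,y):t>0,\ y\in Y,\ \phi(x(t),y)\le0\}$. After an analytic change of the curve parameter we have $t=\sigma^p$. This gives a solution $\tilde y(t)\to\by$ of the system which is a convergent power series in $t^{1/p}$. Grouping its exponents modulo $\Z$, we write
\[
\tilde y(t)=\eta(t)+A(t)z(t),\qquad z_l(t)=t^{l/p-1},\quad l=1,\dots,p-1,
\]
with $\eta$ and $A$ analytic, $\eta(0)=\by$ and $A(0)=0$. The sequence $z^k=z(t_k)$ is graded and $t_kz^k\to0$. Replace $y^k$ by $\tilde y(t_k)$, so that \eqref{decomp} holds with no remainder.

For each of the functions $\psi=\ell_j,\phi_i$ and each fixed $\zeta$, we have a convergent expansion $\psi(x(t),y_\zeta(t))=\sum_{\nu\ge0}t^\nu P_\nu(\zeta)$ with polynomial coefficients. Choose $N\ge1$ so large that, for each $\psi$, either all $P_\nu$ vanish identically or some $P_\nu$ with $\nu\le N$ does not. Then every null function vanishes identically along every arc $y_\zeta$.

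In the previous proof, the fact that $\eta$ and $A$ are polynomials served only to give this last property for the $\ell_j$. Hence Steps 1--4 apply, with $\hat x=x$. Along the resulting arc $y_{\zeta^*}$, the null functions are zero and the others are negative for small $t>0$.
\end{proof}

For example, if $g$ is analytic and $x(\cdot)$ is an analytic path in $X$, then $\liminf_{t\downarrow0}\dist(\by,\cF(x(t)))=0$ already implies $\dist(\by,\cF(x(t)))=O(t)$.

\subsection{The case when the data have finitely many derivatives}

Let $x(\cdot)$ be a path of order $N$ in $X$. Put $v_0:=V(\bx)$ and, as long as $v_0,\dots,v_{j-1}$ are finite and the limit exists,
\[
v_j:=\lim_{t\downarrow0}\frac{V(x(t))-v_0-v_1t-\dots-v_{j-1}t^{j-1}}{t^j}.
\]
Thus $j!\,v_j$ is the $j$th one-sided derivative of $V$ along the path, in the sense of Peano.

Let $\cA_N(\by)$ be the set of polynomial arcs of degree at most $N$ with $y(0)=\by$, $y(t)\in Y$ and $g(x(t),y(t))\le o(t^N)$. Let $\cA_N$ be the union of these sets over $\by\in\cS(\bx)$. For a polynomial $\pi$ and a polynomial arc $y$, put
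\[
\omega_\pi(y):=\lim_{t\downarrow0}\frac{f(x(t),y(t))-\pi(t)}{t^N}\in[-\infty,+\infty].
\]
The limit exists because the numerator is a polynomial up to $o(t^N)$. Membership in $\cA_N(\by)$ says that, for each constraint, the first nonzero Taylor coefficient of order at most $N$, if there is one, is negative. So $\cA_N(\by)$, and the function $\omega_\pi$ on it, depend on $f$ and $g$ only through their derivatives of order at most $N$ at $(\bx,\by)$.

\begin{thm}\label{thm-val}
Let $N\ge1$ and let $f,g$ be $C^{N,1}$. Suppose that restricted sup-compactness holds at $\bx$ and that RS holds at $(\bx,y)$ for all $y\in\cS(\bx)$. Let $x(\cdot)$ be a path of order $N$ in $X$. Then limiting solutions exist and belong to $\cS(\bx)$. Let $\by$ be any one of them.
\begin{itemize}
\item[\rm(i)] For every polynomial $\pi$, the following limit exists in $[-\infty,+\infty]$ and
\begin{equation}\label{main}
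\lim_{t\downarrow0}\frac{V(x(t))-\pi(t)}{t^N}=\sup_{y\in\cA_N}\omega_\pi(y)=\sup_{y\in\cA_N(\by)}\omega_\pi(y).
\end{equation}
The suprema are attained when they are finite.
\item[\rm(ii)] If $v_0,\dots,v_{N-1}$ are finite, then $v_N$ exists, is given by \eqref{main} with $\pi(t)=\sum_{j<N}v_jt^j$, and satisfies $v_N>-\infty$.
\end{itemize}
\end{thm}
\begin{proof}
The set $\cS(\bx)$ is nonempty, and RS at one of its points gives $\liminf_{t\downarrow0}V(x(t))\ge V(\bx)$. Hence $\cS(x(t))\cap\Omega\ne\emptyset$, and limiting solutions exist. Each of them is feasible for $(P_{\bx})$ with value at least $V(\bx)$, so it lies in $\cS(\bx)$.

(i) Let $\omega^-$ and $\omega^+$ be the lower and upper limits of the quotient in \eqref{main}. The lower estimate is the usual feasible path argument (see \cite{BS}). If $y\in\cA_N$, then RS provides points of $\cF(x(t))$ within $o(t^N)$ of $y(t)$, and so
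\begin{equation}\label{lower}
\omega^-\ge\sup_{y\in\cA_N}\omega_\pi(y).
\end{equation}

Now let $c\le\omega^+$ be a real number. There are $t_k\downarrow0$ and a convergent sequence $y^k\in\cS(x(t_k))$ with
\begin{equation}\label{seq}
g(x(t_k),y^k)\le0,\qquad \pi(t_k)+ct_k^N-f(x(t_k),y^k)\le o(t_k^N).
\end{equation}
This is a convex system. Theorem \ref{thm-poly} gives an arc $y\in\cA_N(\lim_ky^k)\subseteq\cA_N$ with $\omega_\pi(y)\ge c$. Together with \eqref{lower}, this proves that $\omega^-=\omega^+$ and that the first equality holds.

Since the limit exists, \eqref{seq} also holds along the sequence which defines $\by$. The same argument then gives the second equality. When the limit is finite, the choice $c=\omega^+$ gives attainment.

(ii) Only the inequality $v_N>-\infty$ remains. If $N\ge2$, part (i) at order $N-1$ gives an arc $y(t)\in Y$ starting at $\by$ with
\[
g(x(t),y(t))\le o(t^{N-1}),\qquad f(x(t),y(t))=\pi(t)+o(t^{N-1}).
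\]
If $N=1$, the constant arc has these properties. The left-hand sides have Taylor expansions of order $N$, so both errors are in fact $O(t^N)$. By RS, $V(x(t))\ge\pi(t)-O(t^N)$.
\end{proof}

Linear programming duality turns \eqref{main} into Gol'shtein's formula when $N=1$, and into the second order expression familiar from \cite{BS} when $N=2$. The next orders are easiest to display for unconstrained problems.

\begin{cor}\label{cor-four}
Let $(P_x)$ be unconstrained, let $f$ be $C^{4,1}$, and let $\cS(\bx)$ be nonempty and bounded. Let $\by$ be a limiting solution along a path $x(t)=\bx+td$ in $X$. Evaluate all derivatives at $(\bx,\by)$, and put $e_u=(d,u)$ and $U=\{u:\nabla^2_{yy}f\,u+\nabla^2_{yx}f\,d=0\}$. Then $v_1=\nabla_xf^\top d$. If $U=\emptyset$, then $v_2=+\infty$. Otherwise
\[
v_2=\tfrac12\nabla^2f[e_u]^2\quad(u\in U),\qquad v_3=\sup_{u\in U}\tfrac16\nabla^3f[e_u]^3.
\]
If $v_3$ is finite and $U'$ is the set where it is attained, then
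\[
v_4=\sup_{u\in U',\ w\in\R^m}\Big\{\tfrac1{24}\nabla^4f[e_u]^4+\tfrac12\nabla^3f[e_u,e_u,(0,w)]+\tfrac12w^\top\nabla^2_{yy}f\,w\Big\}.
\]
\end{cor}
\begin{proof}
Expand $f$ along $y(t)=\by+tu+t^2w+\cdots$, using $\nabla_yf=0$. The coefficient of $t$ is $\nabla_xf^\top d$. The coefficient of $t^2$ is the concave quadratic $\frac12\nabla^2f[e_u]^2$, whose set of maximizers is $U$ and which is unbounded above if $U=\emptyset$. For $u\in U$ we have $\nabla^2f[e_u,(0,\cdot)]=0$, and the coefficients of $t^3$ and $t^4$ are the displayed expressions. Apply Proposition \ref{prop-slater} and Theorem \ref{thm-val}.
\end{proof}

Here $U\ne\emptyset$ exactly when $d$ is orthogonal to all vectors $\nabla^2_{xy}f\,u$ with $\nabla^2_{yy}f\,u=0$. These are the extra vectors in the estimate of \cite{GYZ}. Thus they detect the directions in which the second derivative of $V$ is infinite.

Solution paths of $C^\infty$ convex problems can oscillate (Bolte and Pauwels \cite{BP}). By contrast, the value cannot oscillate on any rational power scale.

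\begin{cor}
In Theorem \ref{thm-val}, let the data and the path be $C^\infty$. Let $\alpha>0$ be rational and let $\pi$ be a polynomial in some root of $t$. Then $\lim_{t\downarrow0}t^{-\alpha}(V(x(t))-\pi(t))$ exists in $[-\infty,+\infty]$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm-val}(i) to the path $x(t^p)$, where $p$ is a common denominator.
\end{proof}

The smoothness required in Theorem \ref{thm-val} is sharp in the H\"older scale.

\begin{ex}\label{ex-sharp}
Let $N\ge2$, $Y=[-1,1]$ and $x(t)=t$, with no other constraints. We construct $f$, concave in $y$ and of class $C^{N,\alpha}$ for all $\alpha<1$, for which $v_0=\dots=v_{N-1}=0$ and $v_N$ does not exist.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put
\[
\gamma(\sigma,w)=\sigma^{N-1}w\,\big(1-\chi(\sigma)\chi(w)\big)-\varphi(w).
\]
Here $\varphi$ is smooth, even, convex, zero on $[-\frac12,\frac12]$ and affine on $[3,\infty)$. We take $\varphi''$ so large on $[1,2]$ that $\gamma(\sigma,\cdot)$ is concave for every $\sigma$. Then $\gamma=0$ on $[-1,1]\times[-\frac12,\frac12]$, so by concavity $\gamma\le0$ whenever $|\sigma|\le1$. In general $\gamma\le|\sigma|^{N-1}|w|$. Choose $M\ge2$ with $\varphi(w)\le(M-1)|w|$. Then $\gamma(\sigma,w)\ge w$ for $\sigma\ge M$ and $w\ge0$.

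Let $\rho_k=2^{-k!}$ and $\delta_k=\rho_k/\rho_{k-1}^2=\rho_k^{1-2/k}$, and define
\[
f(x,y)=\sum_{k\ge3}\delta_k\rho_k^N\,\gamma(x/\rho_k,\,y/\rho_k).
\]
The derivatives of $\gamma$ of orders $N$ and $N+1$ are bounded. Hence the $N$th derivatives of the $k$th term are $O(\delta_k)$ and have $\alpha$-H\"older seminorm $O(\delta_k\rho_k^{-\alpha})$. These bounds are summable for $\alpha<1$, and each term vanishes near the origin. So $f$ is $C^{N,\alpha}$.

Since $f(t,0)=0$, the upper bounds on $\gamma$ give
\[
0\le V(t)\le t^{N-1}\sum_{j:\,\rho_j<t}\delta_j .
\]
Thus $V(t)=o(t^{N-1})$. Also $V(\rho_k)=o(\rho_k^N)$, because $\delta_{k+1}=\rho_k^{k-1}$. On the other hand, at $(x,y)=(M\rho_k,\rho_{k-1}/2)$ with $k$ large, the terms with $j<k$ vanish and those with $j>k$ are nonnegative. The $k$th term gives $V(M\rho_k)\ge\rho_k^N/(2\rho_{k-1})$. So $V(t)/t^N$ has lower limit $0$ and upper limit $+\infty$.
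\end{ex}

The function $f_2$ in \eqref{two} shows that concavity cannot be relaxed to quasiconcavity. Convexity of the feasible set does not suffice either.

\begin{ex}
The semidefinite program
\[
\max\Big\{-xy_1-y_2:\ \begin{pmatrix}y_1&x\\x&y_2\end{pmatrix}\succeq0,\ y_1\le1\Big\}
\]
satisfies Slater's condition and has a compact solution set at $x=0$. Its value is $-2x^{3/2}$ for $0\le x\le1$, so $v_2=-\infty$.
\end{ex}

\subsection{The case when the data are analytic}

In this subsection we assume the following.
\begin{itemize}
\item[(A)] The functions $f,g$ are analytic, $x(\cdot)$ is an analytic path in $X$, and there is a closed ball $\Omega$ with $\cS(x(t))\cap\Omega\ne\emptyset$ for all small $t>0$.
\end{itemize}
Multipliers need not exist, and $V$ need not be continuous at $\bx$. Since $V(x(t))$ is the maximum of $f(x(t),\cdot)$ over $\cF(x(t))\cap\Omega$, it is a Puiseux series by (F1) and (F3).

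\begin{thm}\label{thm-reg}
Assume {\rm(A)} and let $p\ge1$ be an integer. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $V(x(t))$ is a convergent power series in $t^{1/p}$.
\item[\rm(b)] Some selection $y(t)\in\cS(x(t))$ is a convergent power series in $t^{1/p}$.
\item[\rm(c)] Every limiting solution $\by$ is the initial point of such a selection.
\end{itemize}
If they hold and RS holds at $(\bx,\by)$, then the selection in {\rm(c)} has Karush-Kuhn-Tucker (KKT) multipliers which are also convergent power series in $t^{1/p}$.
\end{thm}
\begin{proof}
Replacing $x(t)$ by $x(t^p)$, we may assume that $p=1$. Limiting solutions exist by (A), so (c) implies (b). Clearly (b) implies (a). Assume (a), and let $W(t)$ be the analytic function equal to $V(x(t))$ for $t>0$. Then
\[
\cS(x(t))=\{y\in Y:\ g(x(t),y)\le0,\ W(t)-f(x(t),y)\le0\}.
\]
This is an analytic convex system, and Theorem \ref{thm-an} gives (c).

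Now let RS hold at $(\bx,\by)$. By exact penalization (Clarke \cite[Proposition 2.4.3]{Clarke}), $y(t)$ is a local maximizer on $Y$ of $f(x(t),\cdot)-K\sum_i\max\{g_i(x(t),\cdot),0\}$, with $K$ independent of $t$. Hence the KKT system
\[
\nabla_y\cL=\sum_j\mu_j\nabla\ell_j,\qquad\lambda,\mu\ge0,\qquad\lambda^\top g+\sum_j\mu_j\ell_j=0
\]
at $(x(t),y(t))$ has a solution with all $\lambda_i\le K$. By Carath\'eodory's theorem we may take $\mu$ supported on linearly independent vectors $\nabla\ell_j$, so $\mu$ is bounded too. The system is linear in $(\lambda,\mu)$, with coefficients analytic in $t$. Theorem \ref{thm-an} gives an analytic solution.
\end{proof}

\begin{cor}
Let $X$ be an open interval and let $(P_x)$ be unconstrained. Suppose that $f$ is analytic and that $\cS(x)$ is nonempty and bounded for each $x\in X$. Then $\cS$ is single-valued, and $\cS$ and $V$ are analytic at exactly the same points.
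\end{cor}
\begin{proof}
By analyticity, a segment of solutions would extend to a line of solutions. So $\cS$ is single-valued. If $V$ is analytic at $\bx$, then Proposition \ref{prop-slater} and Theorem \ref{thm-reg} give an analytic arc with $\nabla_yf(\bx+t,y(t))=0$ for small $t>0$. This identity persists for all small $|t|$, and by concavity $y(t)$ is the solution. The converse is clear.
\end{proof}

These results resemble Rellich's theorem \cite{Rel} that fractional powers do not occur in the eigenvalues of an analytic family of symmetric matrices. Like that theorem, they concern one parameter at a time. For $f=-\big((x_1^2+x_2^2)y-x_1^3\big)^2$ we have $V\equiv0$, but no selection of $\cS$ is differentiable at the origin of $\R^2$.

We now determine all value functions.

\begin{thm}\label{thm-char}
For a function $W$ defined for small $t>0$, the following statements are equivalent.
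\begin{itemize}
\item[\rm(a)] $W(t)=V(x(t))$ for some concave program and some path satisfying {\rm(A)}.
\item[\rm(b)] $W$ is a Puiseux series all of whose characteristic coefficients are positive.
\end{itemize}
\end{thm}
\begin{proof}
(a)$\Rightarrow$(b). We already know that $W$ is a Puiseux series. Let $\alpha$ be a characteristic exponent. The group generated by $1$ and the smaller exponents is $\frac1p\Z$ for some $p$. Replacing $t$ by $t^p$, we may assume that
\[
W(t)=\pi(t)+c_\alpha t^\alpha+o(t^\alpha),\qquad l<\alpha<l+1,
\]
where $\pi$ is a polynomial and $l\ge0$ is an integer. Consider the following analytic convex system in $(y,\rho)\in Y\times\R$:
\[
g(x(t),y)\le0,\qquad \pi(t)-t^l\rho-f(x(t),y)\le0.
\]
It is solved by a convergent sequence $y^k\in\cS(x(t_k))$ together with $\rho_k=t_k^{-l}(\pi(t_k)-W(t_k))\to0$. Theorem \ref{thm-an} gives an analytic solution with $\rho(0)=0$, hence with $\rho(t)=O(t)$. Therefore $W(t)\ge\pi(t)-O(t^{l+1})$, which forces $c_\alpha>0$.

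\medskip
(b)$\Rightarrow$(a). We take $X=[0,\epsilon]$ and $x(t)=t$. If $W$ is analytic, take $f(x,y)=W(x)$ and $Y=\{0\}$. Otherwise let $\alpha_1<\dots<\alpha_r$ be the characteristic exponents, and let $p\ge2$ be a common denominator of all exponents. Grouping the other terms modulo $\Z$, write
\[
W(t)=W_0(t)+\sum_{l=1}^rc_{\alpha_l}t^{\alpha_l}+\sum_{\beta\in B}b_\beta(t)\,t^\beta,
\]
where $W_0$ and the $b_\beta$ are analytic, and $B$ is a finite set of noninteger exponents which are not characteristic.

Each $\beta\in B$ lies in the group generated by $1$ and those $\alpha_l$ with $\alpha_l<\beta$. Since $p\alpha_l\in\Z$, there is an integer vector $\nu=\nu(\beta)$ such that
\[
\beta-\sum_l\nu_l\alpha_l\in\Z,\qquad \nu_l\ge p+1\ \text{ if }\alpha_l<\beta,\qquad \nu_l=0\ \text{ if }\alpha_l>\beta.
\]
Let $M\ge1$ bound all the sums $\sum_l\nu_l(\beta)$. Fix an integer $a>\alpha_r$ and an integer $J$ with $p(J-1)-1\ge(ap+1)M$. For $y\in\R^r_+$ put $\theta_l=t^{-\alpha_l}y_l$, and define $F(t,y)=W_0+F_1+F_2+F_3$ by
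\begin{gather*}
F_1=\sum_{l}c_{\alpha_l}t^{\alpha_l}\Big(\theta_l+\frac{\theta_l-\theta_l^{p+1}}{p+1}\Big),\qquad
F_2=\sum_{\beta\in B}b_\beta(t)\,t^\beta\prod_l\theta_l^{\nu_l(\beta)},\\
F_3=t^a\Big(r^J-\Big(\sum_l\theta_l^p\Big)^J\Big).
\end{gather*}
When $F$ is written as a polynomial in $y$, only integer powers of $t$ appear. So for a large integer $K$, the function $t^KF$ is analytic in $(t,y)$ and vanishes at $t=0$.

\emph{The maximum of $F$ over $\theta\in[0,1]^r$ is $W(t)$.} On this cube, $\partial F/\partial\theta_l\ge t^{\alpha_l}\big(c_{\alpha_l}/(p+1)-o(1)\big)>0$. Hence the maximum is attained at $\theta=(1,\dots,1)$, where $F=W(t)$.

\emph{The function $F$ is concave on $\R^r_+$.} Put $R=\max\{1,\theta_1,\dots,\theta_r\}$ and $\Delta=\diag(t^{\alpha_l}\theta_l^{p-1})$. There are constants $c,C>0$ such that the Hessians with respect to $\theta$ satisfy
\begin{equation}\label{hess}
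\nabla^2F_1\preceq-c\,\Delta,\qquad\nabla^2F_2\preceq Ct^{1/p}R^M\Delta,\qquad\nabla^2F_3\preceq0.
\end{equation}
The first and third bounds are immediate. For the second, consider the $(l,j)$ entry of the Hessian of the term with exponent $\beta$. It vanishes unless $\beta\ge\max\{\alpha_l,\alpha_j\}+1/p$. In that case $\nu_l,\nu_j\ge p+1$, so the entry is bounded in absolute value by a constant times $t^{1/p}R^M(\Delta_{ll}\Delta_{jj})^{1/2}$.

If $Ct^{1/p}R^M\le c$, then \eqref{hess} gives $\nabla^2F\preceq0$. Otherwise $R>1$, since $t$ is small, and $t^a>(c/C)^{ap}R^{-apM}$. By the choice of $J$,
\[
-\nabla^2F_3\succeq t^aR^{p(J-1)}\diag(\theta_l^{p-2})\succeq t^aR^{p(J-1)-1}\Delta\succeq(c/C)^{ap}R^M\Delta.
\]
For small $t$, uniformly in $\theta$, this dominates the bound on $\nabla^2F_2$. So again $\nabla^2F\preceq0$.

Now maximize $y_0$ over $(y_0,y)\in Y:=\R\times\R^r_+$ subject to
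\begin{equation}\label{prog}
y_l^p-t^{p\alpha_l}\le0\ \ (1\le l\le r),\qquad t^K(y_0-F(t,y))\le0,\qquad(y_0-W_0(0))^{2p}-t\le0.
\end{equation}
For small $t\ge0$ this is an analytic concave program with uniformly bounded feasible sets. For $t>0$ the first constraints say that $\theta\in[0,1]^r$. The last one holds at $y_0=W(t)$, because $W(t)-W_0(0)=O(t^{1/p})$. Hence the maximal value is $W(t)$.
\end{proof}

Slater's condition imposes no further restriction, up to a factor $t^j$. Indeed, for $t>0$ the solution of \eqref{prog} has the multipliers $\partial_{y_l}F/(py_l^{p-1})$, $t^{-K}$ and $0$, whose sum is at most $t^{-j}$ for some integer $j\ge1$. Replace each right-hand side in \eqref{prog} by a new variable $\rho\ge0$, and maximize $t^jy_0-\rho$. The new program satisfies Slater's condition, has a unique solution at $t=0$, and has the value $t^jW(t)$.

\section{Optimality conditions for minimax problems}\label{sec:mm}

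Consider the nonconvex-concave minimax problem with coupled constraints
\[
(P_{\rm minimax})\qquad\min_{x\in X}\ \max_{y\in\cF(x)}f(x,y).
\]
We show that, against a smooth deviation of the minimizing player, the maximizing player may be restricted to polynomial or analytic responses.

\subsection{Conditions for Stackelberg solutions}

As in \cite{GYZ}, $\bx$ is a local solution in the sense of Stackelberg if it is a local minimizer of $V$ on $X$.

\begin{thm}\label{thm-st}
Let $N\ge1$ and let $f,g$ be $C^{N,1}$. Suppose that restricted sup-compactness holds at $\bx$, and let $x(\cdot)$ be a path of order $N$ in $X$.
\begin{itemize}
\item[\rm(i)] If $\bx$ is a local Stackelberg solution, then
\begin{equation}\label{nec}
V(\bx)-f(x(t),y(t))\le o(t^N)\quad\text{for some }y\in\cA_N.
\end{equation}
\item[\rm(ii)] Let RS hold at $(\bx,y)$ for all $y\in\cS(\bx)$. If \eqref{nec} fails, then $V(x(t))=V(\bx)-ct^j+o(t^j)$ for some $c>0$ and some integer $1\le j\le N$. Moreover, $V(x(t))\ge V(\bx)+ct^N$ for some $c>0$ if and only if $f(x(t),y(t))\ge V(\bx)+c't^N$ for some $y\in\cA_N$ and $c'>0$.
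\end{itemize}
\end{thm}
\begin{proof}
(i) Since $V(x(t))\ge V(\bx)$, there is a convergent sequence $y^k\in\cS(x(t_k))\cap\Omega$, and its limit lies in $\cS(\bx)$. Apply Theorem \ref{thm-poly} to the system $g\le0$, $V(\bx)-f\le0$.

(ii) Use Theorem \ref{thm-val}(i) with $\pi=V(\bx)$. The last assertion follows at once. If \eqref{nec} fails, the limit in \eqref{main} is negative, since a finite supremum is attained. Hence the first nonzero number among $v_1,\dots,v_N$ is negative. It is finite by Theorem \ref{thm-val}(ii).
\end{proof}

Condition \eqref{nec} is a sign condition on finitely many Taylor coefficients at one inner solution, and its necessity requires no constraint qualification. It is false without concavity. For $f_2$ in \eqref{two}, the origin is a strict minimizer of $V$, and yet \eqref{nec} fails for $N=2$. For analytic data the condition becomes exact.

\begin{thm}
Let $f,g$ be analytic, let $X=\{x:h(x)\le0\}$ with $h$ analytic, and let restricted sup-compactness hold at $\bx$. Then $\bx$ is a local Stackelberg solution if and only if, for every analytic path $x(\cdot)$ in $X$, there is an analytic arc such that
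\[
y(0)\in\cS(\bx),\qquad y(t)\in\cF(x(t)),\qquad f(x(t),y(t))\ge V(\bx).
\]
\end{thm}
\begin{proof}
Necessity is proved as in Theorem \ref{thm-st}(i), using Theorem \ref{thm-an}.

For sufficiency, let $E$ be the set of points $x\in X$ in a small closed ball around $\bx$ with $V(x)<V(\bx)$. By restricted sup-compactness, these are the points of $X$ in that ball for which no $y\in\cF(x)\cap\Omega$ has $f(x,y)\ge V(\bx)$. So $E$ is subanalytic by (F1). If $\bx$ were in its closure, (F2) would give an analytic path in $X$ with $V(x(t))<V(\bx)$, and this path would admit no such arc.
\end{proof}

\subsection{Conditions for local minimax points}

Following \cite{Jin,DZ}, a pair $(\bx,\by)$ with $\by\in\cF(\bx)$ is a \emph{local minimax point} if there is a radius function $\tau$, with $\tau(\delta)\to0$ as $\delta\downarrow0$, such that
\[
f(\bx,y)\le f(\bx,\by)\le\max\{f(x,y'):y'\in\cF(x),\ \|y'-\by\|\le\tau(\delta)\}
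\]
for all small $\delta>0$ and all $x\in X$, $y\in\cF(\bx)$ with $\|x-\bx\|\le\delta$, $\|y-\by\|\le\delta$. It is \emph{calm} if one can take $\tau(\delta)=O(\delta)$; see \cite{MYYZ,MaYe}. By concavity, the first inequality means that $\by\in\cS(\bx)$. In this setting no compactness is needed.

\begin{thm}
Let $(\bx,\by)$ be a local minimax point.
\begin{itemize}
\item[\rm(i)] If $f,g$ are $C^{N,1}$ with $N\ge1$, then for every path of order $N$ in $X$, condition \eqref{nec} holds with $y\in\cA_N(\by)$.
\item[\rm(ii)] If $f,g$ are analytic, then for every analytic path in $X$ there is an analytic arc with $y(0)=\by$, $y(t)\in\cF(x(t))$ and $f(x(t),y(t))\ge f(\bx,\by)$. In particular, if $X$ is an interval of $\R$, then $(\bx,\by)$ is calm.
\end{itemize}
\end{thm}
\begin{proof}
For any $t_k\downarrow0$, the definition gives $y^k\in\cF(x(t_k))$ with $y^k\to\by$ and $f(x(t_k),y^k)\ge f(\bx,\by)$. Apply Theorem \ref{thm-poly} or Theorem \ref{thm-an} to the system $g\le0$, $f(\bx,\by)-f\le0$. For the last assertion use those of the two paths $\bx\pm t$ which lie in $X$. The corresponding arcs satisfy $\|y(t)-\by\|=O(t)$.
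\end{proof}

For example, let the minimax problem be unconstrained with $f$ of class $C^{4,1}$. For a direction $d$, compute the expressions for $v_1,\dots,v_4$ in Corollary \ref{cor-four} at $(\bx,\by)$. Part (i) says that the first nonzero one, if there is one, must be positive, however singular $\nabla^2_{yy}f$ may be.

\section{Concluding remarks}\label{sec:con}

In a smooth concave program, solutions which move on a fractional scale cannot make a hidden contribution of integer order to the value. From this principle we derived expansions of every order, the transfer of analyticity from values to solutions, a description of all value functions of analytic concave programs along a path, and higher order conditions for minimax problems.

Two refinements of Theorem \ref{thm-char} remain open. Under Slater's condition we realized each admissible series only up to a factor $t^j$, and we do not know exactly which series occur. Also, our construction uses functions that are convex on an orthant, and we do not know whether every admissible series can be realized with $Y=\R^m$.

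\end{document}
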